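\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dir}{\,\mathsf{d}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Learning Mixtures of Gaussians with Truncated Data:\\ Optimal Rates in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider samples from a mixture $\sum_{i=1}^k w_i\cN(\mu_i,I_d)$ with bounded means, conditioned to lie in an arbitrary set $S\subset\R^d$ of constant mass. The set is accessible through membership queries. For every fixed $k\ge2$, we show that
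$$
n=\Theta\Big(\frac{d}{\eps^{4}}+\frac{1}{\eps^{4k-2}}\Big)
$$
samples are necessary and sufficient to learn the mixing distribution within Wasserstein distance $\eps$, and that $n=\Theta(d/\eps^2)$ are necessary and sufficient to learn the untruncated density within Hellinger distance $\eps$. These are the rates for fully observed data, and our algorithm attains them in time $O(nd^2)$. The previous bound, due to Tai and Aragam, was $\eps^{-O(k)}$ for univariate data censored to an interval. For their error criterion we determine the optimal exponent, which is $4k$.
\end{abstract}

\section{Introduction}

Many data sets record only the observations that fall in some region. A telescope misses faint stars, and a clinical study enrolls only patients whose measurements meet its criteria. The data are called censored if the lost observations are counted, and truncated if they leave no trace. Truncation is the harder case, since one can always ignore the count.

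For a single Gaussian, truncation to a known set of constant mass costs little, even in high dimensions \cite{dgtz}. Much less is known for mixtures. Tai and Aragam \cite{ta} showed that a mixture of $k$ univariate Gaussians with a known common variance can be learned from $\eps^{-O(k)}$ samples censored to an interval. The constant in their exponent is unspecified, and it depends on the interval and on the range of the means. They asked for the best exponent, and for extensions to multivariate mixtures, separated components and unknown variances.

The obstacle is bias. The optimal algorithms for complete data start from unbiased estimates of the moments of the mixing distribution, and truncation destroys these estimates. The method of \cite{ta} reduces the bias with polynomials whose degree grows as $\eps\to0$, and its variance bound loses a power of $1/\eps$ as a result. In higher dimensions there is a second obstacle. The set $S$ couples the coordinates, so a projection of the data is no longer a truncated Gaussian mixture.

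This leads to the following question: \emph{Does truncation change the rate at which a mixture of Gaussians can be learned?} We show that it does not, whatever the dimension and the shape of the set. The proof uses two constructions. The first is a bounded signed weight, computed by a short random walk from each sample, which lets us halve the error of any current estimate down to the noise level. The second is a family of translates of one subset of $S$, which gives exactly unbiased exponential moments of a reweighted mixing distribution.

\section{Problem Definition}

Fix $k\ge2$. For weights $w_i\ge0$ summing to one and means $\mu_i\in\R^d$, write
\[
\Gamma=\sum_{i=1}^k w_i\delta_{\mu_i},\qquad P_\Gamma=\sum_{i=1}^k w_i\,\cN(\mu_i,\sigma^2I_d).
\]
We call $\Gamma$ the mixing distribution. Given a Borel set $S\subset\R^d$, we observe independent copies of
\begin{equation}\label{eq:model}
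X\sim P_\Gamma(\,\cdot\mid S).
\end{equation}
Our assumptions are the following.
\begin{itemize}
\item[] (A1) We can query membership in $S$, and $P_\Gamma(S)\ge\alpha$ for a known constant $\alpha>0$.
\item[] (A2) $\norm{\mu_i}\le M$ for all $i$, where $M>0$ is a known constant.
\item[] (A3) The variance is known. After rescaling, $\sigma=1$.
\end{itemize}
The setting of \cite{ta} is the case $d=1$, $S=[-R,R]$, with the lost samples counted in addition.

Unless stated otherwise, the constants $C,c>0$ and those hidden in $O(\cdot)$ depend only on $k,M,\alpha$. In particular they do not depend on $d$ or $S$. We measure time in real arithmetic. A membership query, a Gaussian random number and an evaluation of $\exp$, $\log$ or a square root each have unit cost, and diagonalizing a symmetric $d$-by-$d$ matrix costs $O(d^3)$. Let $W_1$ denote the Wasserstein distance and $d_H$ the Hellinger distance.

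\begin{theorem}\label{thm:main}
Assume (A1)--(A3). There is a randomized algorithm that takes $n\ge d$ samples from \eqref{eq:model}, makes $O(n)$ membership queries, runs in time $O(nd^2)$, and outputs distributions $\widehat\Gamma$ and $\widetilde\Gamma$, each with at most $k$ atoms, such that
\[
\E\,W_1(\widehat\Gamma,\Gamma)\le C\Big[\Big(\frac dn\Big)^{1/4}+\Big(\frac1n\Big)^{1/(4k-2)}\Big],
\qquad
\E\,d_H(P_{\widetilde\Gamma},P_\Gamma)\le C\sqrt{\frac dn}.
\]
Conversely, let $S$ be any set for which (A1) holds for all $\Gamma$ satisfying (A2), and let $n\ge\max(d,C)$. Then no estimator improves either bound by more than a constant factor in the worst case over $\Gamma$.
\end{theorem}

The theorem needs no separation and no lower bound on the weights. The criterion in \cite{ta} is instead the error in each parameter. Let $w_{\min}=\min_iw_i$ and $\Delta_{\min}=\min_{i\ne j}\norm{\mu_i-\mu_j}$.

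\begin{corollary}\label{cor:param}
Let $0<\eps<1$ and $n\ge C d\,\eps^{-2}w_{\min}^{-2}\Delta_{\min}^{-(4k-2)}$. With probability at least $\frac{99}{100}$, the weights and atoms of $\widetilde\Gamma$ satisfy, after relabeling,
\[
\abs{\widetilde w_i-w_i}<\eps,\qquad\norm{\widetilde\mu_i-\mu_i}<\eps\qquad\text{for }i=1,\dots,k.
\]
In particular, if $w_{\min}\Delta_{\min}\ge\kappa\eps$ for a constant $\kappa>0$, as assumed in \cite{ta}, then $O_\kappa(d\,\eps^{-4k})$ samples suffice. Under this assumption $\Omega_\kappa(\eps^{-4k})$ samples are necessary as $\eps\to0$, already for $d=1$ and for censored or complete data.
\end{corollary}

So the optimal exponent in the main theorem of \cite{ta} is exactly $4k$, for all $R$ and $M$. For constant weights and separation, the same algorithm needs only $O(d/\eps^2)$ samples.

Our last result removes (A3) in fixed dimension. It concerns sample complexity only, and its constant may depend on the set.

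\begin{theorem}\label{thm:cov}
Fix $d$, $q\ge0$ and a known set $S\subset\R^d$ of positive Lebesgue measure. Let $\mathcal P$ be the family of densities of $\sum_{i=1}^kw_i\cN(\mu_i,\Sigma_i)$, where $(w_i,\mu_i,\Sigma_i)_{i\le k}$ ranges over a compact set with all $\Sigma_i$ positive definite. From $n$ samples of $p\in\mathcal P$ truncated to $S$, one can obtain $\widehat p\in\mathcal P$ with
\[
\E\int_{\R^d}(1+\norm x)^q\,\abs{\widehat p(x)-p(x)}\dir x\le C_{\mathcal P,S,q}\;n^{-1/2}.
\]
For $d=1$, bounded means and an unknown common variance in a compact interval of $(0,\infty)$, this gives the rate $n^{-1/(4k)}$ in $W_1$, which is the optimal rate for complete data \cite{wy}.
\end{theorem}

\section{Related Work}

For complete univariate data, Heinrich and Kahn \cite{hk} found the rate $n^{-1/(4k-2)}$, and Wu and Yang \cite{wy} attained it efficiently with the denoised method of moments. The theory of \cite{hk} covers general strongly identifiable families with a scalar parameter. A censored mixture is a mixture of censored components, so that theory already points to the exponent $4k-2$ for censored data when $d=1$. It does not address dependence on the dimension.

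For complete data in high dimensions, Doss, Wu, Yang and Zhou \cite{dwyz} determined both minimax rates in Theorem \ref{thm:main} and attained the Wasserstein rate in time $O(nd^2+n^{5/4})$. He and Cheng \cite{hc} recently attained the Hellinger rate in polynomial time; see also \cite{th}. The three steps in each round of our first stage, and their deterministic analysis, are the range finder and moment fit of \cite{hc}. What we add there is the moment estimator and the contraction between rounds.

For a single truncated Gaussian, Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{dgtz} gave an efficient algorithm under (A1). They also showed that estimation is impossible if $S$ is both arbitrary and unknown. Unknown sets with additional structure are treated in \cite{ktz,lmz,lssw,vw}. The method of \cite{vw} builds on Stein identities with test functions that vanish on the boundary of $S$ \cite{fgs}. The identity in our second stage is a finite-difference relative of these, and needs no regularity of the boundary.

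For truncated mixtures, the EM and gradient analyses in \cite{np,nppvy} concern two components. The closest work is \cite{ta}, described above. We know of no earlier finite-sample guarantee for multivariate truncated mixtures with general $k$.

Several of our tools are classical. The weights implement the Landweber iteration \cite{landweber}, and we combine them with a current estimate as in augmented inverse probability weighting \cite{rrz}. Their analysis uses the Gaussian rotation of Maurey and Pisier \cite{pisier}. The second stage combines Prony's method with a Gaussian version of Szemer\'edi's cube lemma \cite{sz}. Lemmas \ref{lem:moments} and \ref{lem:compare} adapt moment comparisons from \cite{wy,dwyz}. Noetherian arguments, which we use for Theorem \ref{thm:cov}, were applied to mixtures by Belkin and Sinha \cite{bs}.

\section{Preliminaries}

Let $\gamma=\cN(0,I_d)$, and let $\norm{\cdot}_p$ be the norm of $L^p(\gamma)$. The density of $\cN(\mu,I_d)$ with respect to $\gamma$ is $e_\mu(x)=\exp(\ip\mu x-\norm\mu^2/2)$. For a signed measure $\nu$, put $f_\nu=\int e_\mu\dir\nu(\mu)$. We write $\pi_U$ for the orthogonal projection onto a subspace $U$.

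Let $I_\mu(A)=\gamma(A-\mu)$ be the mass of $A$ under $\cN(\mu,I_d)$. It is $1$-Lipschitz in $\mu$. Applying Cauchy--Schwarz to $\gamma(A)=\E_\gamma[\one_{A+z}e_z]$ gives
\begin{equation}\label{eq:shift}
\gamma(A+z)\ge e^{-\norm z^2}\gamma(A)^2 .
\end{equation}
In particular, (A1) and (A2) imply $\gamma(S)\ge\beta:=e^{-M^2}\alpha^2$.

We use the following standard facts; see \cite[Chapters 9 and 11]{od}. The symmetric Hermite tensors $h_j(x)$ are defined by $e_\mu(x)=\sum_{j\ge0}\ip{h_j(x)}{\mu^{\otimes j}}/j!$. They satisfy $\E_\gamma[h_je_\mu]=\mu^{\otimes j}$, and $\norm{\ip{h_j}{D}}_2=\sqrt{j!}\,\norm D_F$ for a symmetric tensor $D$. We view tensors as multilinear forms. Hypercontractivity states that
\begin{equation}\label{eq:hyper}
\norm p_4\le3^{j/2}\norm p_2\qquad\text{for every polynomial $p$ of degree at most $j$.}
\end{equation}
For $\abs t\le1$, the operator $T_tg(x)=\E_{\xi\sim\gamma}\,g(tx+\sqrt{1-t^2}\,\xi)$ is self-adjoint on $L^2(\gamma)$ and multiplies the Hermite component of degree $j$ by $t^j$. We write $T=T_{1/2}$.

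Define the moment tensors and the moment norm of $\nu$ by
\[
\m_j(\nu)=\int\mu^{\otimes j}\dir\nu(\mu),\qquad
\norm\nu_*=\max_{0\le j\le2k-1}\ \sup_{\norm u=1}\Big|\int\ip u\mu^j\dir\nu(\mu)\Big|.
\]
We call $\nu$ \emph{sparse} if it is supported on at most $2k$ points, all of norm at most $M$.

\begin{lemma}\label{lem:moments}
There is $B=B(k,M)$ such that $\norm{\m_j(\nu)}_F\le B^j\norm\nu_*$ for all sparse $\nu$ and all $j\ge0$. Moreover, $d_H(P_\Gamma,P_{\Gamma'})\le C\norm{\Gamma-\Gamma'}_*$ for all mixing distributions $\Gamma,\Gamma'$ with at most $k$ atoms that satisfy (A2).
\end{lemma}

The lower bounds in Theorem \ref{thm:main} come from those for complete data.

\begin{theorem}[{\cite[Theorems 1.1 and 1.2]{dwyz}}]\label{thm:dwyz}
Fix $k\ge2$ and $M$. Given $N\ge d$ samples from $P_\Gamma$, the minimax expected error over $\Gamma$ satisfying (A2) has order $(d/N)^{1/4}+N^{-1/(4k-2)}$ for estimating $\Gamma$ in $W_1$, and order $\sqrt{d/N}$ for estimating $P_\Gamma$ in $d_H$.
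\end{theorem}

\section{Proof Overview}

We absorb the unknown mass of $S$ into the mixing distribution by setting $\Lambda=\Gamma/P_\Gamma(S)$. A sample from \eqref{eq:model} then has density $\one_Sf_\Lambda$ with respect to $\gamma$, which is linear in $\Lambda$. The measure $\Lambda$ belongs to the class $\mathcal M$ of nonnegative measures with at most $k$ atoms, all of norm at most $M$, and total mass in $[1,1/\alpha]$.

We solve two subproblems in turn.
\begin{itemize}
\item Estimate $\Lambda$ within $O(\sqrt{d/n})$ in the moment norm. This gives the Hellinger bound, and a subspace of dimension at most $k$ that nearly contains the means.
\item Estimate moments inside that subspace within $O(1/\sqrt n)$, with no factor of $d$. This is needed because a moment error of $\sqrt{d/n}$ in the usual moment comparison gives only $(d/n)^{1/(4k-2)}$ in $W_1$.
\end{itemize}
The appendix proves all lemmas, Corollary \ref{cor:param} and Theorem \ref{thm:cov}.

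\subsection{Bounds for the Moment Error}

Let $\ell$ be a positive integer. Given $x\in\R^d$, run the walk
\[
x_0=x,\qquad x_{i+1}=\tfrac14x_i+\tfrac{\sqrt{15}}4\,\xi_i,\qquad \xi_i\sim\gamma\text{ independent}.
\]
Let $N\in\{0,\dots,\ell\}$ be the largest number such that $x_0,\dots,x_{N-1}$ all lie in $S$. Define a random weight and its mean by
\begin{equation}\label{eq:weight}
\omega(x)=\sum_{j=1}^{N}(-1)^{j-1}\binom\ell j,\qquad\rho(x)=\E\,\omega(x).
\end{equation}
Each evaluation of $\omega$ uses a fresh walk and at most $\ell$ queries. We have $\abs\omega\le2^\ell$, and $\omega=0$ outside $S$.

Although $\rho$ vanishes outside $S$, it acts almost like the constant $1$ on smooth functions. The reason is that a smooth function cannot be tiny on $S$ and have a large mean. This holds uniformly in the dimension.

\begin{lemma}\label{lem:unique}
For all $\beta,\tau\in(0,1)$ there is $\eta>0$ with the following property. For every $d$, every $S\subset\R^d$ with $\gamma(S)\ge\beta$, and every $g$ with $\norm g_2\le1$ and $\norm{\one_STg}_2\le\eta$, we have $\abs{\E_\gamma g}\le2\tau$.
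\end{lemma}

\begin{lemma}\label{lem:weight}
For every $\tau>0$ there is $\ell=\ell(\tau,k,M,\alpha)$ such that
\[
\abs{\E_\gamma[(1-\rho)\,p\,f_\nu]}\le\tau\norm p_2\norm\nu_*
\]
for every sparse $\nu$ and every polynomial $p$ of degree at most $2k$.
\end{lemma}

The error here is proportional to $\norm\nu_*$. We therefore keep $\tau$ and $\ell$ constant, and apply the lemma to the difference between $\Lambda$ and a current estimate $\Lambda'\in\mathcal M$. Let $\lambda'$ be the mass of $\Lambda'$. A \emph{batch} of size $b$ consists of fresh samples $X_1,\dots,X_b$ from \eqref{eq:model} and fresh simulated samples $Y_1,\dots,Y_b$ from $P_{\Lambda'/\lambda'}$. It defines the estimator
\begin{equation}\label{eq:estimator}
\widehat\m_j=\m_j(\Lambda')+\frac1b\sum_{s=1}^b\Big(\omega(X_s)h_j(X_s)-\lambda'\omega(Y_s)h_j(Y_s)\Big).
\end{equation}
Since $\rho\one_S=\rho$ and $\m_j(\nu)=\E_\gamma[h_jf_\nu]$,
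\begin{equation}\label{eq:bias}
\E\,\widehat\m_j-\m_j(\Lambda)=-\E_\gamma[(1-\rho)\,h_j\,f_{\Lambda-\Lambda'}].
\end{equation}
So the bias is a small fraction of the current error. Algorithm \ref{alg:round} turns these estimates into a better measure. It never forms a full tensor of order above two on $\R^d$.

\begin{algorithm}[ht]
\caption{One round of refinement}\label{alg:round}
{\bf Input:} $\Lambda'\in\mathcal M$ and three independent batches of size $b$
\begin{algorithmic}[1]
\STATE compute $\widehat\m_2$ from the first batch; let $U_0$ be spanned by orthonormal eigenvectors for its $\min(k,d)$ largest eigenvalues
\STATE from the second batch, compute the vectors $\widehat\m_j(\cdot,v_2,\dots,v_j)\in\R^d$ for $1\le j\le2k-1$ and all choices of $v_2,\dots,v_j$ among these eigenvectors; let $U$ be the span of $U_0$ and these vectors
\STATE from the third batch, compute the entries of $\widehat\m_0,\dots,\widehat\m_{2k-1}$ in an orthonormal basis of $U$; find $\Lambda''\in\mathcal M$ supported in $U$ that minimizes, up to an additive $1/n$, the largest difference between these entries and those of $\m_j(\Lambda'')$
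\end{algorithmic}
{\bf Output:} $\Lambda''$
\end{algorithm}

\begin{lemma}\label{lem:round}
There is $\ell=\ell(k,M,\alpha)$ such that, for $d\le b\le n$ and every $\Lambda'\in\mathcal M$,
\[
\E\norm{\Lambda''-\Lambda}_*\le\tfrac12\norm{\Lambda'-\Lambda}_*+C\sqrt{d/b}.
\]
\end{lemma}

\subsection{Bounds for the Wasserstein Error}

Let $V$ be a subspace of dimension $r\in\{1,\dots,k\}$, identified with $\R^r$ by an orthonormal basis. Suppose that a set $A$ and a vector $z\in V$ satisfy $A+z\subset S$. Then the function $\one_A(x-z)e_z(x)$ vanishes outside $S$. Since $e_ze_\mu=e^{\ip z\mu}e_{\mu+z}$ and $I_{\mu+z}(A+z)=I_\mu(A)$, we obtain
\begin{equation}\label{eq:unbiased}
\E\big[\one_A(X-z)e_z(X)\big]=\int e^{\ip z\mu}\dir\Xi_A(\mu),
\qquad
\Xi_A:=\sum_{i=1}^k\frac{w_iI_{\mu_i}(A)}{P_\Gamma(S)}\,\delta_{\pi_V\mu_i}.
\end{equation}
This identity is exact. The parts of the means outside $V$ affect only the weights of $\Xi_A$, and these weights are the same for every $z$. Thus we can first recover $\Xi_A$ from moments known within $O(1/\sqrt n)$, and correct its weights afterwards. The error in $V$ enters only in the correction, which is Lipschitz.

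We need one large set $A$ with enough translates inside $S$. Put $Q_0=k(2k^3)^k$ and
\[
v_a=(1,a,\dots,a^{r-1})/Q_0\in V,\qquad a=1,\dots,2k^3,
\]
so that $\norm{v_a}\le1$. Let $u_1,\dots,u_m$ list each $v_a$ exactly $2k-1$ times. For step lengths $\bs=(s_1,\dots,s_m)$ and $J\subset\{1,\dots,m\}$, define
\[
z_J=\sum_{j\in J}s_ju_j,\qquad A_\bs=\{x: x+z_J\in S\text{ for every }J\}.
\]
Membership in $A_\bs$ takes $2^m=O(1)$ queries.

\begin{lemma}\label{lem:cube}
There are an integer $Q$ and $\beta'>0$, depending only on $k$ and $\beta$, such that $\gamma(A_\bs)\ge\beta'$ for some $\bs\in\mathcal S:=\{1/Q,2/Q,\dots,1\}^m$.
\end{lemma}

The steps in a given direction may be unequal, so \eqref{eq:unbiased} need not give the powers of a single exponential, as Prony's method would require. The next lemma shows that subset sums serve equally well.

\begin{lemma}\label{lem:compare}
Let $\bs\in\mathcal S$ and $0<\delta\le1$. Let $\nu$ be a signed measure on at most $2k$ points of $[-M,M]^r$, with total variation at most $2k$. Suppose $\abs{\int e^{\ip{z_J}\mu}\dir\nu(\mu)}\le\delta$ for all $J$. Then $\abs{\int\phi\dir\nu}\le C\delta^{1/(2k-1)}$ for every $1$-Lipschitz $\phi:[-M,M]^r\to[-1,1]$.
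\end{lemma}

\begin{algorithm}[ht]
\caption{Estimation inside a subspace}\label{alg:cube}
{\bf Input:} a subspace $V$ and between $n/2$ and $n$ fresh samples
\begin{algorithmic}[1]
\STATE for all $\bs\in\mathcal S$ and all $J$, let $\widehat y_{\bs,J}$ be the sample mean of $\one_{A_\bs}(X-z_J)e_{z_J}(X)$
\STATE choose $\bs$ maximizing $\widehat y_{\bs,\emptyset}$, and put $A=A_\bs$
\STATE find $\widehat\Xi=\sum_{i=1}^k\widehat\xi_i\delta_{\widehat\mu_i}$, with $\widehat\xi_i\in[0,1]$ and $\widehat\mu_i\in[-M,M]^r$, that minimizes $\max_J\abs{\int e^{\ip{z_J}\mu}\dir\widehat\Xi-\widehat y_{\bs,J}}$ up to an additive $1/n$
\STATE let $\widehat I_i$ be the fraction of $n$ simulated samples from $\cN(\widehat\mu_i,I_d)$ that lie in $A$
\end{algorithmic}
{\bf Output:} $\widehat\Gamma$, the normalization of $\widehat\Lambda=\sum_i(\widehat\xi_i/\widehat I_i)\delta_{\widehat\mu_i}$ (or $\delta_0$ if a denominator is zero)
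\end{algorithm}

\begin{lemma}\label{lem:second}
Let $\zeta=\sum_iw_i\norm{\mu_i-\pi_V\mu_i}$. The output of Algorithm \ref{alg:cube} satisfies
\[
\E\,W_1(\widehat\Gamma,\Gamma)\le C\big(\zeta+n^{-1/(4k-2)}\big).
\]
\end{lemma}

\subsection{Full Algorithm and Main Theorem}

\begin{algorithm}[ht]
\caption{Learning a mixture from truncated data}\label{alg:main}
{\bf Input:} $n$ samples, the constants $k,M,\alpha$, and a membership oracle for $S$
\begin{algorithmic}[1]
\STATE if $n<12d$, return $\widetilde\Gamma=\widehat\Gamma=\delta_0$
\STATE let $\Lambda_0=\delta_0$, and let $t_*$ be the largest integer with $12\cdot2^{t_*}d\le n$
\FOR{$t=1$ to $t_*$}
\STATE obtain $\Lambda_t$ from $\Lambda_{t-1}$ by Algorithm \ref{alg:round} with $b=2^td$
\ENDFOR
\STATE let $\widetilde\Gamma$ be the normalization of $\Lambda_{t_*}$, and let $V$ be the span of its atoms (any line if this span is zero)
\STATE obtain $\widehat\Gamma$ by Algorithm \ref{alg:cube} from $V$ and the unused samples
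\end{algorithmic}
{\bf Output:} $\widetilde\Gamma$ and $\widehat\Gamma$
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We analyze Algorithm \ref{alg:main}. Both upper bounds are trivial if $n<12d$. Otherwise the loop uses at most $6\cdot2^{t_*}d\le n/2$ samples. By Lemma \ref{lem:round}, the numbers $a_t=\E\norm{\Lambda_t-\Lambda}_*$ satisfy $a_0\le C$ and $a_t\le a_{t-1}/2+C2^{-t/2}$. Hence $a_t=O(2^{-t/2})$. We have $2^{-t_*}\le24d/n$, and the masses of $\Lambda_{t_*}$ and $\Lambda$ are at least $1$ and differ by at most $\norm{\Lambda_{t_*}-\Lambda}_*$. Therefore
\begin{equation}\label{eq:stage1}
\E\norm{\widetilde\Gamma-\Gamma}_*\le C\sqrt{d/n}.
\end{equation}
The Hellinger bound follows from Lemma \ref{lem:moments}.

The atoms of $\widetilde\Gamma$ lie in $V$, so $\sum_iw_i\ip u{\mu_i}^2\le\norm{\widetilde\Gamma-\Gamma}_*$ for every unit vector $u\perp V$. Sum this over an orthonormal basis of the span of the vectors $\mu_i-\pi_V\mu_i$. By Jensen's inequality, $\zeta^2\le k\norm{\widetilde\Gamma-\Gamma}_*$, and so $\E\zeta\le C(d/n)^{1/4}$. Lemma \ref{lem:second}, applied conditionally on $V$, gives the Wasserstein bound.

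Next we bound the running time. There are $O(n)$ real and simulated samples. Each needs $O(1)$ queries and contributes $O(d^2)$ operations to a matrix $\widehat\m_2$. The other statistics cost $O(d)$ per sample, by the recursion
\[
h_j(x)(\cdot,v_2,\dots,v_j)=h_{j-1}(x)(v_2,\dots,v_j)\,x-\sum_{i=2}^jh_{j-2}(x)\big((v_{i'})_{i'\ne i}\big)\,v_i .
\]
The eigendecompositions cost $O(t_*d^3)=O(nd^2)$ in total.

Each fitting step minimizes a maximum of $O(1)$ polynomials of degree $O(1)$ in $O(1)$ variables, and the objective is $O(1)$-Lipschitz. For Algorithm \ref{alg:cube}, take as variables the weights and the numbers $\exp(\widehat\mu_{i,a}/(Q_0Q))$, where $\widehat\mu_{i,a}$ are the coordinates of $\widehat\mu_i$. By quantifier elimination \cite{bpr}, a fixed quantifier-free formula decides whether a given box contains a feasible point with objective at most a given value. Such a test takes $O(1)$ operations. The objective varies by $O(1)$ over the feasible set. So bisection on the value, and then on each coordinate, locates a near-minimizer to precision $c/n$ with $O(\log n)$ tests. Rescaling the means and weights, if needed, restores feasibility. All fits together cost $O(\log^2n)$.

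For the converse, take $N=\lceil2n/\alpha\rceil$ samples from $P_\Gamma$. By the Chernoff bound, at least $n$ of them lie in $S$ except with probability $e^{-n/4}$. On that event, the first $n$ such samples are independent with law \eqref{eq:model}. Output $\delta_0$ otherwise. In this way an estimator with risk $\mathcal R$ for truncated data gives one with risk at most $\mathcal R+Ce^{-n/4}$ for $N$ complete samples. Both rates are at least $n^{-1/2}$, so Theorem \ref{thm:dwyz} proves the claim for $n\ge C$.
\end{proof}

\section{Conclusion and Discussion}

For a fixed number of Gaussians with bounded means and known variance, truncation to any set of constant mass changes the minimax risks only by constant factors. The optimal rates are attained in time $O(nd^2)$, which is linear in the sample size.

We have not tried to optimize the dependence on $k$, $M$ and $\alpha$. The constants are very large, and the walk length $\ell$ comes from a compactness argument, so the algorithm is not practical as stated. It would be interesting to obtain the same rates with polynomial dependence on $1/\alpha$. Two other questions remain open here. One is an efficient version of Theorem \ref{thm:cov} with sharp dependence on the dimension. The other is to replace the membership oracle by a structural assumption on $S$, as has been done for a single Gaussian.

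\appendix

\section{Proofs}

\subsection{The Moment Error}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $y_1,\dots,y_{2k}$ be points of norm at most $M$ that support $\nu$, and let $u$ be a unit vector. The sequence $\int\ip u\mu^j\dir\nu$ obeys the linear recurrence with characteristic polynomial $\prod_i(t-\ip u{y_i})$. The absolute values of the coefficients sum to at most $(1+M)^{2k}$. By induction, $\abs{\int\ip u\mu^j\dir\nu}\le(1+M)^{2kj}\norm\nu_*$ for all $j$.

By polarization, the values of $\m_j(\nu)$ on arbitrary unit vectors are at most $j^j/j!\le e^j$ times this bound. In an orthonormal basis adapted to the span of the $y_i$, the tensor has at most $(2k)^j$ nonzero entries. So $B=e\sqrt{2k}\,(1+M)^{2k}$ works.

The Hermite component of $f_\nu$ of degree $j$ is $f_{\nu,j}=\ip{h_j}{\m_j(\nu)}/j!$. By \eqref{eq:hyper},
\begin{equation}\label{eq:chaos}
\norm{f_{\nu,j}}_4\le\frac{(\sqrt3B)^j}{\sqrt{j!}}\,\norm\nu_* ,
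\end{equation}
and hence $\norm{f_\nu}_4\le C\norm\nu_*$. Jensen's inequality gives $f_\Gamma(x)\ge\exp(\ip{\m_1(\Gamma)}x-M^2/2)$, so $\norm{1/f_\Gamma}_2\le C$. With $\nu=\Gamma-\Gamma'$,
\[
d_H^2(P_\Gamma,P_{\Gamma'})\le\E_\gamma[f_\nu^2/f_\Gamma]\le\norm{f_\nu}_4^2\,\norm{1/f_\Gamma}_2\le C\norm\nu_*^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unique}]
Put $b=\beta\tau^2$ and $p_0=b^2/(8\pi)$. Let $\theta$ be uniform on $[0,2\pi]$, and let
\[
\mathcal K=\Big\{F(\theta)=\sum_{a\in\mathbb Z}c_ae^{\mathrm ia\theta}\ :\ \sum_a2^{\abs a}\abs{c_a}^2\le3/p_0\Big\}.
\]
The coefficients decay geometrically, uniformly over $\mathcal K$. So $\mathcal K$ is compact in the uniform norm, and its members are analytic. We claim that there is $s>0$ such that
\begin{equation}\label{eq:smallball}
\Pr_\theta\big(\abs{F(\theta)}\le s\big)\le p_0\qquad\text{for all $F\in\mathcal K$ with $\abs{F(0)}\ge\tau$.}
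\end{equation}
Otherwise, take counterexamples for a sequence $s\to0$, and a uniform limit $F\in\mathcal K$ of a subsequence. Then $F(0)\ne0$ and $\Pr(\abs F\le s)\ge p_0$ for every $s>0$. Thus a nonzero analytic function vanishes on a set of positive measure, which is impossible. Set $\eta=s\sqrt{p_0}$. This number depends only on $\beta$ and $\tau$.

It suffices to prove the conclusion for polynomials $g$ with $\norm g_2\le1$ and $\norm{\one_STg}_2<\sqrt2\,\eta$. Indeed, a long enough Hermite truncation of a general $g$ has these properties and the same mean. Write $G=Tg$ and $D=\{\abs G>\tau\}$. If $\gamma(D)\le\tau^2$, then
\[
\abs{\E_\gamma g}=\abs{\E_\gamma G}\le\tau+\gamma(D)^{1/2}\norm G_2\le2\tau .
\]
We show that $\gamma(D)>\tau^2$ leads to a contradiction.

Let $x,y\sim\gamma$ be independent of each other and of $\theta$, and put $x_\theta=x\cos\theta+y\sin\theta$. For fixed $\theta$, the point $x_\theta$ has law $\gamma$, and the Hermite expansion gives
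\[
\Pr_{x,y}(x\in D,\ x_\theta\in S)=\E_\gamma[\one_D\,T_{\cos\theta}\one_S]\ge\gamma(D)\gamma(S)-\abs{\cos\theta}\ge b-\abs{\cos\theta}.
\]
Since $\Pr(\abs{\cos\theta}\le b/2)\ge b/\pi$,
\begin{equation}\label{eq:meet}
\Pr_{x,y,\theta}(x\in D,\ x_\theta\in S)\ge b^2/(2\pi)=4p_0.
\end{equation}

Let $c_a(x,y)$ be the Fourier coefficients of $F_{x,y}(\theta)=G(x_\theta)$. Write $G=\sum_j2^{-j}g_j$, where $g_j$ are the Hermite components of $g$. The function $\theta\mapsto g_j(x_\theta)$ is a trigonometric polynomial of degree at most $j$, so only the terms with $j\ge\abs a$ contribute to $c_a$. By Bessel's inequality,
\[
\E\abs{c_a}^2\le\Big\lVert\sum_{j\ge\abs a}2^{-j}g_j\Big\rVert_2^2\le4^{-\abs a}.
\]
Hence $\E\sum_a2^{\abs a}\abs{c_a}^2\le3$, and $\Pr(F_{x,y}\notin\mathcal K)\le p_0$ by Markov's inequality. If $x\in D$, then $\abs{F_{x,y}(0)}>\tau$. So \eqref{eq:smallball} gives
\[
\Pr(x\in D,\ x_\theta\in S)\le2p_0+\Pr\big(x_\theta\in S,\ \abs{G(x_\theta)}>s\big)\le2p_0+\frac{\norm{\one_SG}_2^2}{s^2}<4p_0 .
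\]
This contradicts \eqref{eq:meet}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weight}]
Regard $\one_S$ as a multiplication operator. The walk has transition operator $T_{1/4}=T^2$, so $\Pr(N\ge j)=((\one_ST^2)^j1)(x)$ for $1\le j\le\ell$. By \eqref{eq:weight} and the binomial theorem,
\[
1-\rho=(I-\one_ST^2)^\ell\,1 .
\]
The operator $K=T\one_ST$ is self-adjoint, with spectrum in $[0,1]$. Since $T(I-\one_ST^2)=(I-K)T$ and $T1=1$, we have $T(1-\rho)=(I-K)^\ell1$. Put $g=(I-K)^{2\ell}1$. Then $\norm g_2\le1$ and
\[
\E_\gamma g=\norm{T(1-\rho)}_2^2,\qquad
\norm{\one_STg}_2^2=\E_\gamma[g\,Kg]\le\max_{0\le t\le1}t(1-t)^{4\ell}\le\frac1{4\ell}.
\]
By Lemma \ref{lem:unique}, $\norm{T(1-\rho)}_2\to0$ as $\ell\to\infty$, uniformly over $d$ and over sets with $\gamma(S)\ge\beta$.

The polynomial $pf_{\nu,j}$ has degree at most $j+2k$. It therefore equals $Tq_j$ for a polynomial $q_j$ with $\norm{q_j}_2\le2^{j+2k}\norm p_4\norm{f_{\nu,j}}_4$. By self-adjointness of $T$, \eqref{eq:hyper} and \eqref{eq:chaos},
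\[
\abs{\E_\gamma[(1-\rho)pf_\nu]}\le\norm{T(1-\rho)}_2\sum_{j\ge0}\norm{q_j}_2
\le\norm{T(1-\rho)}_2\,\norm p_2\norm\nu_*\sum_{j\ge0}\frac{(2\sqrt3)^{j+2k}B^j}{\sqrt{j!}} .
\]
The last series converges and depends only on $k$ and $M$. It remains to take $\ell$ large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:round}]
We measure all errors against the tensors $\m_j(\Lambda)$. Let $\eta_1$ be the operator norm error of the matrix in step 1. Let $\eta_2$ be the largest Euclidean error of a vector in step 2, and $\eta_3$ the largest error of an entry in step 3. The number of vectors, the dimension of $U$ and the number of entries are bounded in terms of $k$.

We first prove, following \cite{hc}, that
\begin{equation}\label{eq:determ}
\norm{\Lambda''-\Lambda}_*\le C_0(\eta_1+\eta_2+\eta_3+1/n),\qquad C_0=C_0(k,M).
\end{equation}
The matrix $\m_2(\Lambda)$ is positive semidefinite with rank at most $k$. If $d>k$, Weyl's inequality shows that the $(k+1)$-th largest eigenvalue of $\widehat\m_2$ is at most $\eta_1$. So in all cases
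\begin{equation}\label{eq:resid}
\int\ip u\mu^2\dir\Lambda\le2\eta_1\norm u^2\qquad\text{for }u\perp U_0 .
\end{equation}
Let $\Lambda_U\in\mathcal M$ be the image of $\Lambda$ under $\pi_U$. Split a unit vector as $u=u_0+u_1+u_2$, with $u_0\in U_0$, $u_1\in U\cap U_0^\perp$ and $u_2\perp U$. Put $a_i=\ip{u_i}\mu$. For $1\le j\le2k-1$ and $\norm\mu\le M$,
\[
\big|(a_0+a_1+a_2)^j-(a_0+a_1)^j-ja_0^{j-1}a_2\big|\le C_{k,M}(a_1^2+a_2^2),
\]
because every remaining monomial has degree at least two in $(a_1,a_2)$. By \eqref{eq:resid}, the integral of the right side against $\Lambda$ is at most $2C_{k,M}\eta_1$.

Also $\int a_0^{j-1}a_2\dir\Lambda=\m_j(\Lambda)(u_2,u_0,\dots,u_0)$. Expand $u_0$ in the eigenvectors of step 1. Since $u_2$ is orthogonal to every vector computed in step 2, this integral has absolute value at most $k^{j-1}\eta_2$. Thus $\norm{\Lambda-\Lambda_U}_*\le C'_{k,M}(\eta_1+\eta_2)$. Finally, $\Lambda_U$ is feasible in step 3 with objective $\eta_3$. So the entries of $\m_j(\Lambda''-\Lambda_U)$ are at most $2\eta_3+1/n$ in absolute value. This proves \eqref{eq:determ}.

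We now bound each $\eta_i$, conditionally on the earlier batches. Take $\ell$ from Lemma \ref{lem:weight}, with $\tau$ to be chosen. For unit vectors $v_1,\dots,v_j$ with $j\le2k-1$, the polynomial $p=h_j(v_1,\dots,v_j)$ has $\norm p_2\le\sqrt{j!}$. By \eqref{eq:bias}, the bias of $\widehat\m_j(v_1,\dots,v_j)$ is at most $\sqrt{(2k)!}\,\tau\norm{\Lambda'-\Lambda}_*$. This holds for all unit vectors, so it also bounds the bias of the matrix in operator norm and of each vector in Euclidean norm.

For the fluctuations, $\E[\omega(X)^2p(X)^2]\le4^\ell\norm p_4^2\norm{f_\Lambda}_2\le C4^\ell$, and likewise for the simulated samples. Hence each entry has variance at most $C4^\ell/b$, and each vector has total variance at most $C4^\ell d/b$. The law of $X$ is bounded by $P_\Gamma/\alpha$. So for a unit vector $u$, the variable $\omega(X)(\ip uX^2-1)$ has subexponential norm at most $C2^\ell$, as does its simulated counterpart. Bernstein's inequality and a union bound over a $\frac14$-net of the sphere of size $9^d$ (see \cite[Sections 2.8 and 4.4]{ver}) give
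\[
\E\norm{\widehat\m_2-\E\widehat\m_2}_{\mathrm{op}}\le C2^\ell\big(\sqrt{d/b}+d/b\big).
\]
Since $b\ge d$, we conclude that
\[
\E\eta_i\le\sqrt{(2k)!}\,\tau\norm{\Lambda'-\Lambda}_*+C2^\ell\sqrt{d/b}\qquad\text{for }i=1,2,3.
\]
The constant $C_0$ does not depend on $\ell$. Choose $\tau=1/(6C_0\sqrt{(2k)!})$ and substitute into \eqref{eq:determ}.
\end{proof}

\subsection{The Wasserstein Error}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Define $\beta_0=\beta$, $\beta_j=(\beta_{j-1}/3)^8$, $\beta'=\beta_m$ and $Q=\lceil9/\beta_m^2\rceil$. Starting from $A_0=S$, we choose $s_j$ so that $A_j=A_{j-1}\cap(A_{j-1}-s_ju_j)$ has $\gamma(A_j)\ge\beta_j$. Then $A_m=A_\bs$, and the lemma follows.

Suppose $\gamma(A_{j-1})\ge\beta_{j-1}$. Put $b=\beta_{j-1}^2/e$ and $L=\lceil2/b\rceil$, so that $L\le3/b\le Q$. By \eqref{eq:shift}, the sets $D_i=A_{j-1}-(i/Q)u_j$, $i=1,\dots,L$, have measure at least $b$. Bonferroni's inequality gives
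\[
\sum_{i<i'}\gamma(D_i\cap D_{i'})\ge Lb-1\ge1 .
\]
So some pair has $\gamma(D_i\cap D_{i'})\ge2/L^2\ge2b^2/9$. Take $s_j=(i'-i)/Q$. Then $A_j=(D_i\cap D_{i'})+(i/Q)u_j$, and \eqref{eq:shift} gives
\[
\gamma(A_j)\ge e^{-1}(2b^2/9)^2=\frac{4\beta_{j-1}^8}{81e^5}\ge\beta_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Adding points of weight zero, let $y_1,\dots,y_{2k}$ be distinct points of $[-M,M]^r$ that support $\nu$. Any $r$ of the vectors $v_a$ form a basis, by the Vandermonde determinant. So there is $c=c(k)>0$ such that, for every $y\ne0$, at most $r-1$ indices $a$ satisfy $\abs{\ip{v_a}y}<c\norm y$. Since $(r-1)\binom{2k}2<2k^3$, some $v=v_a$ satisfies $\abs{\ip v{y_i-y_j}}\ge c\norm{y_i-y_j}$ for all $i,j$.

Put $t_i=\ip v{y_i}$. These numbers lie in the interval $[-M\sqrt k,M\sqrt k]$, on which we take all norms below. The map $t_i\mapsto\phi(y_i)$ extends to a $(1/c)$-Lipschitz function from $\R$ to $[-1,1]$. Convolve it with a smooth bump of width $\eps=\delta^{1/(2k-1)}$. The result is a smooth function $\phi_0$ with
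\[
\abs{\phi_0(t_i)-\phi(y_i)}\le C\eps,\qquad\norm{\phi_0}_{C^{2k-1}}\le C\eps^{-(2k-2)} .
\]

Renumber the steps so that $u_1=\dots=u_{2k-1}=v$. For $j=1,\dots,2k-1$, define $E_j(t)=e^{s_jt}-e^{s_jt_j}$ and
\[
\phi_j(t)=\frac{\phi_{j-1}(t)-\phi_{j-1}(t_j)}{E_j(t)}=\frac{t-t_j}{E_j(t)}\int_0^1\phi_{j-1}'\big(t_j+a(t-t_j)\big)\dir a .
\]
As $1/Q\le s_j\le1$, the factor $(t-t_j)/E_j(t)$ extends smoothly across $t_j$ and has $C^{2k}$ norm at most $C$. By induction, $\norm{\phi_j}_{C^{2k-1-j}}\le C\eps^{-(2k-2)}$.

Now expand the relations $\phi_{j-1}=\phi_{j-1}(t_j)+E_j\phi_j$. The product $E_1\cdots E_{2k-1}$ vanishes at $t_1,\dots,t_{2k-1}$, so
\[
\phi_0(t)=\sum_{j=0}^{2k-1}\phi_j(t_{j+1})\,E_1(t)\cdots E_j(t)\qquad\text{for }t\in\{t_1,\dots,t_{2k}\}.
\]
At $t=\ip v\mu$, each product $E_1\cdots E_j$ is a linear combination of the functions $e^{\ip{z_J}\mu}$, $J\subset\{1,\dots,j\}$, with coefficients bounded by $C$. Therefore
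\[
\Big|\int\phi\dir\nu\Big|\le C\eps+C\delta\eps^{-(2k-2)}\le C\delta^{1/(2k-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
For each fixed $\bs$ and $J$, let $y_{\bs,J}=\E\,\widehat y_{\bs,J}$, which is given by \eqref{eq:unbiased}. Put
\[
\delta=\frac1n+\max_{\bs,J}\abs{\widehat y_{\bs,J}-y_{\bs,J}},\qquad\delta'=\max_i\abs{\widehat I_i-I_{\widehat\mu_i}(A)} .
\]
There are $O(1)$ pairs $(\bs,J)$, and each statistic has second moment at most $\norm{e_{z_J}}_4^2\norm{f_\Lambda}_2\le C$. So $\E\delta\le Cn^{-1/2}$. The simulated samples are fresh, so $\E\delta'\le kn^{-1/2}$. By Jensen's inequality, it suffices to prove that for every outcome
\begin{equation}\label{eq:pointwise}
W_1(\widehat\Gamma,\Gamma)\le C\mathcal E,\qquad\mathcal E:=\zeta+\delta^{1/(2k-1)}+\delta' .
\end{equation}
Both measures are supported in the ball $\mathcal B$ of radius $M\sqrt k$. Hence \eqref{eq:pointwise} is trivial unless $\mathcal E$ is below a small constant of our choice, which we now assume.

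By Lemma \ref{lem:cube} and \eqref{eq:shift}, some $\bs$ has $y_{\bs,\emptyset}=P_\Gamma(A_\bs)/P_\Gamma(S)\ge e^{-M^2}\beta'^2$. The chosen set therefore has $P_\Gamma(A)\ge\alpha(e^{-M^2}\beta'^2-2\delta)\ge c$. By \eqref{eq:shift} again, $I_\mu(A)\ge c_1$ for all $\mu\in\mathcal B$ and a constant $c_1>0$. We may assume $\delta'\le c_1/2$, so that $\widehat I_i\ge c_1/2$.

Since $A\subset S$, the measure $\Xi_A$ has mass at most $1$ and is feasible in step 3. It follows that $\abs{\int e^{\ip{z_J}\mu}\dir(\widehat\Xi-\Xi_A)}\le2\delta$ for all $J$.

Let $\phi:\mathcal B\to[-1,1]$ be $1$-Lipschitz, and put $\psi(\mu)=\phi(\mu)/I_\mu(A)$. This function is bounded by $C$ and is $C$-Lipschitz on $\mathcal B$. We have
\begin{align*}
\Big|\int\phi\dir\widehat\Lambda-\int\psi\dir\widehat\Xi\Big|&\le C\delta',\\
\Big|\int\psi\dir\widehat\Xi-\int\psi\dir\Xi_A\Big|&\le C\delta^{1/(2k-1)},\\
\Big|\int\psi\dir\Xi_A-\int\phi\dir\Lambda\Big|&\le\sum_i\frac{w_iI_{\mu_i}(A)}{P_\Gamma(S)}\abs{\psi(\pi_V\mu_i)-\psi(\mu_i)}\le C\zeta,
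\end{align*}
where the second line is Lemma \ref{lem:compare}. Thus $\abs{\int\phi\dir(\widehat\Lambda-\Lambda)}\le C\mathcal E$.

Let $\lambda\ge1$ and $\widehat\lambda$ be the masses of $\Lambda$ and $\widehat\Lambda$. Taking $\phi=1$ gives $\abs{\widehat\lambda-\lambda}\le C\mathcal E$, and in particular $\widehat\lambda>0$. The identity $\lambda(\widehat\Gamma-\Gamma)=(\widehat\Lambda-\Lambda)+(\lambda-\widehat\lambda)\widehat\Gamma$ then gives $\abs{\int\phi\dir(\widehat\Gamma-\Gamma)}\le C\mathcal E$. Kantorovich duality on the bounded set $\mathcal B$ proves \eqref{eq:pointwise}.
\end{proof}

\subsection{Individual Parameters}

\begin{proof}[Proof of Corollary \ref{cor:param}]
Write $\Delta=\Delta_{\min}\le2M$ and $\delta=\norm{\widetilde\Gamma-\Gamma}_*$. List $k$ atoms of $\widetilde\Gamma$, allowing zero weights. By \eqref{eq:stage1} and Markov's inequality, with probability at least $\frac{99}{100}$ we have $\delta\le c_0\eps w_{\min}\Delta^{2k-1}$. Here $c_0$ is as small as we wish if the constant in the sample size is large.

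Fix $i$. For $a\ne\mu_i$, let $L_a(x)=\ip{x-a}{\mu_i-a}/\norm{\mu_i-a}$, and let $L_{\mu_i}=0$. Then $L_a(a)=0$ and $L_a(\mu_i)=\norm{\mu_i-a}$. By Lemma \ref{lem:moments}, a product of at most $2k-1$ such functions with $\norm a\le M$ has integral at most $C\delta$ in absolute value against $\Gamma-\widetilde\Gamma$. Applying this to $\prod_{j\ne i}L_{\mu_j}\prod_jL_{\widetilde\mu_j}$ gives
\[
\prod_{j=1}^k\norm{\mu_i-\widetilde\mu_j}\le\frac{C\delta}{w_{\min}\Delta^{k-1}}\le Cc_0\eps\Delta^k .
\]
For small $c_0$, each $\mu_i$ thus has some $\widetilde\mu_j$ within distance $\Delta/4$. These atoms are distinct, and we relabel them as $\widetilde\mu_i$. The other factors in the product are at least $\Delta/2$, so $\norm{\mu_i-\widetilde\mu_i}\le Cc_0\eps\Delta$.

Next let $p$ be $\prod_{j\ne i}L_{\mu_j}L_{\widetilde\mu_j}$, divided by its value at $\mu_i$. Then $\abs{w_i-\widetilde w_ip(\widetilde\mu_i)}\le C\delta\Delta^{-(2k-2)}\le Cc_0\eps$. At $\widetilde\mu_i$, each normalized factor of $p$ is within $2\norm{\mu_i-\widetilde\mu_i}/\Delta$ of $1$. Hence $\abs{p(\widetilde\mu_i)-1}\le Cc_0\eps$ and $\abs{w_i-\widetilde w_i}\le Cc_0\eps$. Taking $c_0$ small proves the first claim. If $w_{\min}\Delta\ge\kappa\eps$, then $w_{\min}\Delta^{2k-1}\ge(\kappa\eps)^{2k-1}$, which gives the second.

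For the lower bound, let $d=1$. By uniqueness of Hermite interpolation, the map $(w,a)\mapsto(\sum_iw_ia_i^j)_{j=0}^{2k-1}$ has an invertible Jacobian at $w_i=1/k$, $a_i=i$. So there is a smooth curve $(w(t),a(t))$ through this point along which the moment of order $2k-1$ increases by $t$ and the lower moments stay fixed. For every polynomial $p$ of degree at most $2k-1$, the sum
\[
\sum_i\big(w_i'(0)p(i)+a_i'(0)p'(i)/k\big)
\]
then equals the coefficient of $x^{2k-1}$ in $p$. Take $L(x)=\prod_{j=2}^k\frac{x-j}{1-j}$ and $p(x)=(1-2L'(1)(x-1))L(x)^2$. This gives $w_1'(0)=-2L'(1)/((k-1)!)^2$, which is nonzero because $L'(1)=-\sum_{j=1}^{k-1}1/j$.

Let $K$ be a large constant, put $\Gamma_t=\sum_iw_i(t)\delta_{K\eps a_i(t)}$, and compare $\Gamma_0$ with $\Gamma_{K\eps}$. For small $\eps$, both satisfy (A2) and $w_{\min}\Delta_{\min}\ge\kappa\eps$. Their first weights differ by more than $2\eps$. The first atom of $\Gamma_0$ is more than $2\eps$ away from every atom of $\Gamma_{K\eps}$ except the first. So no output is correct for both.

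On the other hand $\norm{\Gamma_0-\Gamma_{K\eps}}_*=(K\eps)^{2k}$. By Lemma \ref{lem:moments}, the two mixtures have squared Hellinger distance $O_\kappa(\eps^{4k})$. Distinguishing them takes $\Omega_\kappa(\eps^{-4k})$ complete samples. A censored sample is a function of a complete one, and truncated samples can be simulated as in the proof of Theorem \ref{thm:main}.
\end{proof}

\subsection{Unknown Covariances}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
In this proof constants may depend on $\mathcal P$, $S$ and $q$. Fix a bounded set $S_0\subset S$ of positive measure. Let $\mathcal H=L^2(\R^d,(1+\norm x^2)^{q+d}\dir x)$. By Cauchy--Schwarz, $\int(1+\norm x)^q\abs F\dir x\le C\norm F_{\mathcal H}$.

Let $g_{\mu,\Sigma}$ be the density of $\cN(\mu,\Sigma)$. For $\vartheta=(c_i,\mu_i,\Sigma_i)_{i\le2k}$ with $c_i\in\R$ and $\Sigma_i$ positive definite, and for a multi-index $\mathbf a$, put
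\[
F_\vartheta=\sum_{i=1}^{2k}c_ig_{\mu_i,\Sigma_i},\qquad b_{\mathbf a}(\vartheta)=\int_{S_0}x^{\mathbf a}F_\vartheta(x)\dir x .
\]
The map $\vartheta\mapsto F_\vartheta\in\mathcal H$ is real analytic, since it extends holomorphically to nearby complex parameters with locally uniform Gaussian decay. So the functions $b_{\mathbf a}$ and $\norm{F_\vartheta}_{\mathcal H}^2$ are analytic too. We claim that for every compact set of parameters there are $L$ and $C$ such that, on this set,
\begin{equation}\label{eq:noether}
\norm{F_\vartheta}_{\mathcal H}^2\le C\sum_{\abs{\mathbf a}\le L}b_{\mathbf a}(\vartheta)^2 .
\end{equation}

By compactness, it suffices to prove this near a point $\vartheta_0$. The ring of analytic germs at $\vartheta_0$ is Noetherian. Choose $L$ so that the germs $b_{\mathbf a}$ with $\abs{\mathbf a}\le L$ generate the ideal generated by all the $b_{\mathbf a}$. Suppose that \eqref{eq:noether} fails for every $C$ in every neighborhood. Then $(\vartheta_0,0)$ lies in the closure of
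\[
\Big\{(\vartheta,s): s>0,\ \sum_{\abs{\mathbf a}\le L}b_{\mathbf a}(\vartheta)^2<s\norm{F_\vartheta}_{\mathcal H}^2\Big\}.
\]
The curve selection lemma \cite{loj} states that every point in the closure of a semianalytic set is the starting point of an analytic arc that lies in the set for small $t>0$. Let $(\vartheta(t),s(t))$ be such an arc.

Along the arc, $F_{\vartheta(t)}=t^j(F_*+O(t))$ in $\mathcal H$ for some $j\ge0$ and $F_*\ne0$. The function $F_*$ is a Taylor coefficient in $t$, so it is a sum of polynomials times Gaussian densities and is analytic in $x$. As $s(t)\to0$, we have $b_{\mathbf a}(\vartheta(t))=o(t^j)$ for $\abs{\mathbf a}\le L$. By the choice of $L$, the same holds for every $\mathbf a$. Hence $\int_{S_0}x^{\mathbf a}F_*\dir x=0$ for all $\mathbf a$. Polynomials are dense in $L^2(S_0)$, so $F_*$ vanishes almost everywhere on $S_0$, and therefore identically. This contradiction proves \eqref{eq:noether}.

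For $p'\in\mathcal P$, let $Z(p')=\int_Sp'$. It is bounded below, by compactness. Choose $\widehat p\in\mathcal P$ to minimize
\[
\sum_{\abs{\mathbf a}\le L}\Big(\frac1{Z(\widehat p)}\int_{S_0}x^{\mathbf a}\,\widehat p(x)\dir x-\frac1n\sum_{s=1}^nX_s^{\mathbf a}\one_{S_0}(X_s)\Big)^2 .
\]
At the true density this objective has expectation $O(1/n)$. The function $F=\widehat p/Z(\widehat p)-p/Z(p)$ equals $F_\vartheta$ for a parameter $\vartheta$ in a fixed compact set. So \eqref{eq:noether} and the triangle inequality give $\E\norm F_{\mathcal H}^2=O(1/n)$. The identity $\widehat p-p=Z(\widehat p)\,(F-p\int F)$ now proves the first claim.

For the second, we use the following comparison from \cite{wy}. Suppose that two univariate mixtures each have $k$ components with bounded means and a bounded common variance, which may differ between the two. If their first $2k$ moments differ by at most $\delta$, then their mixing distributions are within $O(\delta^{1/(2k)})$ in $W_1$. Take $q=2k$ in the first claim and apply Jensen's inequality.
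\end{proof}

\end{document}
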